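# Control with Imperfect Models: When Memoryless Multi-step Predictors Yield Near-Optimal LQG Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictor that sees only the current output of a partially observed system is biased, and a controller built on it can be unstable. We ask whether direct multi-step prediction removes this danger for linear Gaussian systems. With the usual receding horizon implementation it does not. It does if the controller keeps its earlier plans and adds a new one in response to the part of each measurement that those plans failed to predict. Consider a stable, controllable and observable system, and plan with a terminal constraint over a horizon of at least twice its order $n$. The population least squares predictor fitted to white-noise data then gives a stable loop, and the true cost is at most the cost that the planner predicts. Refitting the memoryless predictor on the controller's own data preserves both properties and brings the cost to the LQG optimum, up to a term exponentially small in the horizon. This retraining turns out to be Hewer's iteration for the Kalman filter, for which we prove a global rate with no condition number. The log-determinant excess prediction error falls from $\mathcal E_0$ to $\delta$ in $O(\mathcal E_0+n\log(n/\delta))$ rounds, and $\Omega(n\log(1/\delta))$ rounds can be necessary. In contrast, infinite-horizon planning with a memoryless single-step model gives static feedback under any training loss, and can be suboptimal by an arbitrary factor. Our guarantees for finite datasets are asymptotic.

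## I. Introduction

Learned predictors are often given less memory than the system requires. Somalwar, Lee, Pappas and Matni [1] studied the resulting bias for partially observed linear systems. They showed that a direct multi-step predictor is never more biased than the rollout of a single-step model. In one of their experiments, predictive control was stable with the direct predictor and unstable with the rollout. They left the closed-loop analysis open, and the closed-loop results announced in their sequel [2] concern fully observed systems.

There are reasons to expect a negative answer. The direct predictor is still biased, feedback changes the distribution on which it was trained, and a planner may exploit its errors. We show that its bias has a special form. The memoryless direct predictor is the exact Kalman predictor for a system with the same dynamics and more process noise. A controller that uses the whole predicted trajectory is therefore designed for a harder problem than the one it faces. Retraining on its own data removes the surplus noise.

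### A. Related Work

*a) Control with multi-step predictors:* Robust and stochastic predictive controllers have been developed for multi-step models [3], [4]. Misspecified adaptive controllers can have optimal equilibria, as in the self-tuning regulator [5]. The closest precedent is MUSMAR [6], which refits multi-step predictors in closed loop. As its horizon grows, its possible limits are local optima within a prescribed controller structure. Our result is global, and the benchmark is the unrestricted LQG controller. Existing LQG learning guarantees such as [7], [8] require an accurate model of the system, whereas our initial predictor may have large bias.

*b) Keeping earlier plans:* Dynamic matrix control [9] stores a forecast and corrects it with each measurement. Our controller has the form of the state-feedback realization in system level synthesis [10], applied here to outputs, and our robustness argument follows the small-gain pattern used there. Executing a whole plan is called action chunking in imitation learning [11]. Its power for known systems was recognized in work on generalized holds [12].

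*c) Newton's method for Riccati equations:* The recursion behind our retraining scheme is due to Kleinman [13] and Hewer [14], who established stability, monotonicity and convergence. Its frequency-domain form is Wilson's factorization algorithm [15], where the spectral domination that we use is implicit. Related iterations tune a Kalman filter when the dynamics are known [16]. Convergence is locally quadratic, but can be only linear in critical cases [17]. The global iteration bounds that we know of, such as [18], are polynomial in a condition number.

### B. Contributions

The following statements concern population least squares, except where noted.

- For stable systems, we prove that one fit to open-loop data gives a stabilizing controller whose cost is at most its planned cost, if plans end at rest (Theorem 1). The result tolerates plan errors up to a universal margin.
- We prove that retraining keeps every controller stabilizing and approaches the LQG cost, up to an error exponentially small in the horizon (Theorem 2). Unstable systems are covered given a stabilizing initial controller of the same form.
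- We bound the number of rounds globally and show that its linear dependence on the state dimension is necessary (Theorems 2 and 3). By duality, the same bound holds for the log-determinant gap of LQR policy iteration.
- We show that the conclusions fail for receding horizon control and for infinite-horizon planning with single-step models (Propositions 1 and 3).
- For a fixed number of rounds, we show that estimation from $N$ samples adds $O_p(N^{-1/2})$ to the square root of the excess cost (Proposition 4).

**Notation:** $z$ is the unit delay, so a stable filter is analytic on $|z|\le1$. The symbol $\int$ denotes the average over $|z|=1$, and $\|\cdot\|_\infty$ is the largest operator norm there. The spectrum of a stationary process $y$ is $\sum_h\mathbf E[y_{t+h}y_t^\top]z^h$. We write $\|p\|_\Psi^2=p^\top\Psi p$.

## II. Problem Formulation

Consider the system
$$x_{t+1}=Ax_t+Bu_t+B_ww_t,\qquad y_t=Cx_t+D_vv_t,\tag{1}$$
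with $x_t\in\mathbb R^n$ and independent standard Gaussian white noises $w,v$. Put $W=B_wB_w^\top$, and assume throughout that $R=D_vD_v^\top\succ0$. The cost $J$ of a stabilizing controller is the stationary value of $\mathbf E[\|y_t\|^2+\|u_t\|^2]$. Its minimum over all causal controllers is the LQG cost $J^\star$.

**Assumption 1.** $(A,B)$ is controllable, $(A,C)$ is observable, and $(A,B_w)$ is stabilizable. A bound $\bar n\ge n$ is known, and the horizon satisfies $H\ge2\bar n$. We write $M=H-\bar n$.

### A. Predictors and Plans

We use the predictor class of [1]. A matrix $G$ maps one output-sized vector $\nu$ and $H$ inputs to $H$ outputs:
$$\hat y_{1:H}=G\begin{bmatrix}\nu\\u_{0:H-1}\end{bmatrix}.\tag{2}$$
The direct predictor fits $G$ by unconstrained least squares. A single-step model restricts $G$ to rollouts of $\hat y_{h+1}=G_y\hat y_h+G_uu_h$.

Given $\nu$, the planner minimizes $\sum_{h=0}^{H-1}(\|u_h\|^2+\|\hat y_{h+1}\|^2)$ subject to (2). The *terminal plan* is also required to end at rest:
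$$u_h=0\ \text{ and }\ \hat y_h=0\qquad\text{for all }h\ge M.\tag{3}$$
The solution is linear in $\nu$, say $u_h=U_h\nu$ and $\hat y_h=Y_h\nu$. Set $Y_0=I$, extend both sequences by zero, and let $Y(z)=\sum_hY_hz^h$ and $U(z)=\sum_hU_hz^h$. We call any such pair of polynomials with $Y_0=I$ a *plan*. If $\nu$ has covariance $S$ in the training data, the *planned cost* is
$$\bar J=\sum_{h\ge0}\operatorname{tr}(Y_hSY_h^\top+U_hSU_h^\top).\tag{4}$$

### B. Controllers

A receding horizon controller applies $u_t=U_0y_t$ and discards the rest of the plan. The *plan-keeping controller* instead applies
$$\nu_t=y_t-\sum_{h\ge1}Y_h\nu_{t-h},\qquad u_t=\sum_{h\ge0}U_h\nu_{t-h}.\tag{5}$$
The *surprise* $\nu_t$ is the part of $y_t$ that earlier plans did not predict. Each surprise starts a new plan, and the plans are added. The controller thus has memory, although the predictor receives only the current surprise.

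### C. Retraining

A *probe* starts from the steady state of (1), (5) at a time $t$. It records $\nu_t$ and starts no new plans. For $H$ steps it applies the inputs already committed, plus independent standard Gaussian inputs $\eta_j$:
$$u_{t+j}=\sum_{h>j}U_h\nu_{t+j-h}+\eta_j,\qquad \tilde y_j=y_{t+j}-\sum_{h>j}Y_h\nu_{t+j-h}.\tag{6}$$
One round of retraining regresses $\tilde y_{1:H}$ on $(\nu_t,\eta_{0:H-1})$ and replaces the plan by the terminal plan of the fitted predictor. With no earlier plans we have $\nu_t=y_t$, and this is the direct regression of [1].

Sections III and IV use population regression coefficients, as does the bias analysis of [1]. Section V treats finite data.

## III. Open-Loop Data

Suppose that $\rho(A)<1$ and that the training inputs are standard white noise. Let $\Sigma_0$ and $S_0$ be the stationary covariances of $x_t$ and $y_t$. The direct predictor is
$$\hat y_h=CA^hL_1\nu+\sum_{j<h}CA^{h-1-j}Bu_j,\qquad L_1=\Sigma_0C^\top S_0^{-1}.\tag{7}$$
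Define
$$T(z)=zC(I-zA)^{-1}B,\qquad\Theta(z)=I+\sum_{h\ge1}CA^hL_1z^h.$$
The *defect* of a plan is $\mathcal D=Y-TU-\Theta$. It measures how far the planned outputs are from the forecast (7), continued to all lead times. It therefore includes both estimation error and the response left over at the end of the horizon.

**Theorem 1.** Let $\rho(A)<1$, and let $(Y,U)$ be any plan with $\varepsilon=\|S_0^{-1/2}\mathcal DS_0^{1/2}\|_\infty<1/2$. Then controller (5) stabilizes (1), and
$$J\le\frac{\bar J}{(1-2\varepsilon)^2},$$
where $\bar J$ is computed with $S_0$. Moreover:

1. Under Assumption 1, the terminal plan of (7) has $\varepsilon=0$.
2. Without Assumption 1, the unconstrained plan of (7) has $\varepsilon\to0$ as $H\to\infty$.

Under Assumption 1, then, the planner cannot underestimate the closed-loop cost, however large the bias of the predictor.

The proof gives more. When $\varepsilon=0$, the spectrum of the surprises is at most $S_0$. Adding an independent Gaussian process makes them white with covariance $S_0$. By Jensen's inequality, every convex function of finitely many inputs and outputs has expectation at most its value in the planner's white-noise simulation.

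### A. Comparison

The guarantee depends on how the plan is executed.

**Proposition 1.** There is a stable, controllable and observable system with $n=3$ on which receding horizon control is unstable for all sufficiently large $H$. This holds for both the direct and the single-step least squares predictor fitted to white-noise data. It holds with no terminal constraint, with the constraint $\hat y_H=0$ of [1], and with (3).

Thus the stability observed in [1] is not a general property of receding horizon control with direct predictors. Executing the whole plan does give a general guarantee, even if the controller remembers nothing between plans.

**Proposition 2.** Let $\rho(A)<1$, let Assumption 1 hold, and use the terminal plan of (7). For any $m\ge M$, the controller $u_{jm+h}=U_hy_{jm}$, $0\le h<m$, stabilizes (1).

## IV. Closed-Loop Data

For a gain $L\in\mathbb R^{n\times d_y}$, put $A_L=A(I-LC)$. By *the controller with gain $L$* we mean (5) with the terminal plan of (7), with $L$ in place of $L_1$. Lemma 1 shows that its surprises obey
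$$\xi_{t+1}=A(\xi_t-L\nu_t)+B_ww_t,\qquad\nu_t=C\xi_t+D_vv_t,\tag{8}$$
where $\xi_t$ is the difference between the state and the sum of the planned states. These are the error dynamics of an observer, although the algorithm never computes a state or a gain.

The same lemma shows that retraining produces the controller with gain
$$L_{k+1}=\Sigma_kC^\top S_k^{-1},\qquad S_k=C\Sigma_kC^\top+R,\tag{9}$$
where $\Sigma_k$ is the stationary covariance of (8) with $L=L_k$. This is Hewer's iteration for the filtering Riccati equation. We allow two initializations:

- **(a)** $\rho(A)<1$, and $\Sigma_0,S_0$ come from white-noise data as in Section III. Here we set $L_0=0$.
- **(b)** $A$ is arbitrary, and we start from a stabilizing controller with some gain $L_0$.

Let $L_\star$ be the steady-state Kalman gain, $S_\star$ the innovation covariance, and $A_\star=A_{L_\star}$. We measure progress by
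$$\mathcal E_k=\log\det S_k-\log\det S_\star.$$

Let $\Pi$ be the stabilizing LQR Riccati solution for the cost $\|Cx\|^2+\|u\|^2$. Put $\Psi=I+B^\top\Pi B$, $K=\Psi^{-1}B^\top\Pi A$ and $A_c=A-BK$. Let $x^\top\Pi_mx$ be the least cost of steering $x$ to zero in $m\ge n$ steps. Finally, with $\gamma=\|C(I-zA_\star)^{-1}A\|_\infty$, define
$$\kappa=\|S_\star^{-1}\|^{1/2}\Big[(1+\gamma\|L_\star\|)\|S_0\|^{1/2}+\gamma\|\Sigma_0\|^{1/2}\Big]\ge1,$$
$$\Gamma=\Big(\|C\|+\|A_c^\top\Pi A\|\sqrt{\|\Sigma_0\|\|R^{-1}\|}\Big)\sum_{j\ge0}\|A_c^jB\|.$$

**Theorem 2.** Let Assumption 1 hold, and use initialization (a) or (b). Let $J_k$ be the cost of the controller with gain $L_k$.

1. For every $k\ge1$, this controller is stabilizing, and $J_k$ is at most its planned cost computed with $S_{k-1}$.
2. For every $k\ge0$,
$$0\le\mathcal E_{k+1}\le\mathcal E_k-\max\left\{\tanh\frac{\mathcal E_k}{8n},\ \frac{\mathcal E_k}{1+2\log\kappa}\right\}.\tag{10}$$
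In particular, for $0<\delta\le1$ we have $\mathcal E_k\le\delta$ whenever $k\ge\lceil2\mathcal E_0\rceil+11n\log(8n/\delta)$.
3. For every $k\ge1$,
$$J_k-J^\star\le2\Gamma^2\|S_\star\|\,(e^{\mathcal E_k}-1)+2\|\Pi_n\|\,\|A_c^{M-n}\|^2\operatorname{tr}\Sigma_0.\tag{11}$$

The first rate in (10) involves no stability margin or condition number. The second is free of the dimension and only logarithmic in the conditioning.

The horizon term in (11) decays at the rate of the LQR closed loop. The horizon therefore need not cover the memory of the Kalman filter, which may be arbitrarily long. As the surprises approach the Kalman innovations, one surprise carries all the new information in the measurement history, and the Markov assumption on the regressor becomes correct.

The factor $n$ in the first rate cannot be removed.

**Theorem 3.** For every $n\ge2$ and $0<\delta<1/2$, there is a stable, controllable and observable system of order $n$ with the following property. Under initialization (a), $\mathcal E_0\le2n$, and $\mathcal E_k\le\delta$ requires
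$$k\ge(n-1)\log_2\frac1{2\delta}-5.$$

### A. Comparison

A single-step model gains nothing from keeping an infinite-horizon plan. If its LQR feedback is $K_s$, then $Y_h=(G_y+G_uK_s)^h$ and $U_h=K_sY_h$. Hence (5) reduces to $u=K_sY\nu=K_sy$. This holds for every choice of $(G_y,G_u)$, including models trained with a multi-step loss or retrained in closed loop. Receding horizon control with any predictor (2) is static as well.

**Proposition 3.** For every $0<a<1$, there is a stable, controllable and observable system of order two with $J^\star\le6$ on which every stabilizing static output feedback has $J\ge1/(1-a^2)$.

On this family, both alternatives are suboptimal by an unbounded factor, while Theorem 2 approaches $J^\star$ on every member.

## V. Finite Datasets

Suppose that each round uses $N$ fresh independent samples: steady-state probes, or white-noise segments in the first round of initialization (a). Estimation noise can raise the rank of the terminal constraint, so we regularize it. Take the block of $\hat G$ that maps $u_{0:M-1}$ to $\hat y_{M:H}$. Impose $\hat y_{M:H}=0$ only along its left singular vectors with singular value above $N^{-1/4}$, and then set $Y_h=0$ for $h\ge M$.

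**Proposition 4.** Fix $k\ge1$ and $H$ in the setting of Theorem 2. As $N\to\infty$, the first $k$ learned controllers are stabilizing with probability tending to one, and the cost $\hat J_k$ of the last satisfies
$$\sqrt{\hat J_k-J^\star}\le\sqrt{J_k-J^\star}+O_p(N^{-1/2}).$$

The constant depends on the system, $H$ and $k$. For an unstable system it can be exponential in $H$, since a probe runs without feedback.

## VI. Conclusion

For partially observed linear systems, the advantage of direct multi-step prediction in control goes beyond a smaller bias. Its error amounts to an overestimate of the process noise. A controller that keeps its plans turns this into a stability and cost guarantee, and retraining removes the overestimate at a rate that we have characterized. Two questions remain open: nonasymptotic sample bounds for the whole retraining loop, and a corresponding guarantee for planners with hard constraints.

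## Appendix

We use the following standard LQG facts under Assumption 1. Both Riccati equations have stabilizing solutions, and $\Pi=C^\top C+A_c^\top\Pi A$. Every stabilizing linear controller satisfies
$$J-J^\star=\mathbf E\|u_t+K\hat x_t\|_\Psi^2,\tag{12}$$
where $\hat x_t$ is the steady-state Kalman estimate given the outputs through time $t$.

We also use Parseval's identity in the following form. If $\nu$ has spectrum at most $S$, then
$$\mathbf E\Big\|\sum_hQ_h\nu_{t-h}\Big\|^2\le\sum_h\operatorname{tr}(Q_hSQ_h^\top).\tag{13}$$

**Lemma 1.** Under Assumption 1, the terminal plan exists for every gain $L$. The matrices $X_0=L$, $X_{h+1}=AX_h+BU_h$ vanish for $h\ge M$. The controller with gain $L$ satisfies (8), and it is stabilizing if and only if $A_L$ is stable. In that case, retraining returns the gain $\Sigma C^\top S^{-1}$, where $\Sigma$ and $S$ are the stationary covariances of $\xi_t$ and $\nu_t$.

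*Proof.* By (7), $Y_h=CX_h$ for $1\le h\le H$. Observability makes (3) equivalent to $X_M=0$ with zero inputs afterwards. Controllability and $M\ge n$ make this feasible, and strict convexity gives a unique linear solution.

Define $\xi_t=x_t-\sum_{h\ge1}X_h\nu_{t-h}$. Then (5) gives $\nu_t=C\xi_t+D_vv_t$, and
$$\xi_{t+1}=Ax_t+B_ww_t+\sum_{h\ge0}(BU_h-X_{h+1})\nu_{t-h}=A(\xi_t-L\nu_t)+B_ww_t.$$
In the coordinates $(\xi_t,\nu_{t-1},\nu_{t-2},\dots)$, the closed loop is $A_L$ followed by a finite shift register. This proves the stability claim.

During a probe, $\tilde x_j=x_{t+j}-\sum_{h>j}X_h\nu_{t+j-h}$ satisfies
$$\tilde x_0=\xi_t,\qquad\tilde x_{j+1}=A\tilde x_j+B\eta_j+B_ww_{t+j},\qquad\tilde y_j=C\tilde x_j+D_vv_{t+j}.$$
The inputs $\eta_j$ are independent of $(\xi_t,\nu_t)$ and the noises, and $\mathbf E[\xi_t\mid\nu_t]=\Sigma C^\top S^{-1}\nu_t$. The regression is therefore (7) with the stated gain. ∎

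Let $\mathcal R_L(\Sigma)=A_L\Sigma A_L^\top+ALRL^\top A^\top+W$ be the covariance update of (8).

**Lemma 2.** Let $(A,B_w)$ be stabilizable, and suppose that $\Sigma\succeq0$ and $\Sigma\succeq\mathcal R_L(\Sigma)$. Put
$$S=C\Sigma C^\top+R,\qquad L'=\Sigma C^\top S^{-1},\qquad Z=A(L'-L).$$
Then $A_{L'}$ is stable, and the stationary covariance $\Sigma'$ of (8) with gain $L'$ satisfies $\Sigma'\preceq\Sigma$. The spectrum $\Phi'$ of its surprises satisfies
$$\Phi'+\varphi S\varphi^*\preceq S,\qquad\varphi(z)=zC(I-zA_{L'})^{-1}Z.\tag{14}$$

*Proof.* Completing the square gives $\mathcal R_L(\Sigma)=\mathcal R_{L'}(\Sigma)+ZSZ^\top$. Hence
$$\Sigma=\mathcal R_{L'}(\Sigma)+\Upsilon,\qquad\Upsilon\succeq ZSZ^\top.\tag{15}$$
Suppose that $p^*A_{L'}=\lambda p^*$ with $p\ne0$ and $|\lambda|\ge1$. Evaluating (15) at $p$ forces $p^*AL'=0$ and $p^*B_w=0$. Then $p^*A=\lambda p^*$, which contradicts stabilizability. So $A_{L'}$ is stable, and
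$$\Sigma-\Sigma'=\sum_{j\ge0}A_{L'}^j\Upsilon(A_{L'}^j)^\top\succeq0.$$

Now add independent white process noise of covariance $\Upsilon$ to (8) with gain $L'$. By (15), the stationary covariance becomes $\Sigma$. In this noisier system,
$$\mathbf E[\xi_{t+1}\nu_t^\top]=A(\Sigma C^\top-L'S)=0,$$
so the surprises are white with covariance $S$. Splitting their spectrum by noise source gives
$$S=\Phi'+C(I-zA_{L'})^{-1}\Upsilon\,(I-zA_{L'})^{-*}C^\top,$$
and (14) follows. ∎

Write $\psi_L(z)=\det(I-zA_L)$ and $\psi_\star=\psi_{L_\star}$.

**Lemma 3.** Under Assumption 1, let $A_L$ be stable. Let $(\xi^\star,e)$ be the stationary solution of (8) with gain $L_\star$, driven by the same noises. Put $\chi_t=\xi_t-\xi_t^\star$, with covariance $\Delta$, and let $S$ be the covariance of $\nu_t$. Then
$$S-S_\star=C\Delta C^\top,\qquad A_L\Delta A_L^\top\preceq\Delta.\tag{16}$$
The spectrum of $\nu$ is $\Omega S_\star\Omega^*$, where
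$$\Omega^{-1}=I+zC(I-zA_\star)^{-1}A(L-L_\star),\qquad\det\Omega=\psi_\star/\psi_L.\tag{17}$$

*Proof.* The innovations $e$ are white with covariance $S_\star$. Subtracting the two copies of (8) gives
$$\nu_t=e_t+C\chi_t,\qquad\chi_{t+1}=A_L\chi_t+A(L_\star-L)e_t.$$
This proves (16) and defines the stable filter $\nu=\Omega e$. Substituting $e_t=\nu_t-C\chi_t$ gives $\chi_{t+1}=A_\star\chi_t+A(L_\star-L)\nu_t$, and hence the formula for $\Omega^{-1}$. The determinant follows from $\det(I+PQ)=\det(I+QP)$. ∎

### A. Proof of Theorem 1

Let $\Phi_y$ be the spectrum of the training outputs. For $h\ge1$, the $h$th coefficient of $\Theta$ is $\mathbf E[y_{t+h}y_t^\top]S_0^{-1}$. Thus $\tilde\Theta=S_0^{-1/2}\Theta S_0^{1/2}$ satisfies, on the unit circle,
$$\tilde\Theta+\tilde\Theta^*=I+S_0^{-1/2}\Phi_yS_0^{-1/2}\succeq I.\tag{18}$$
The inequality extends to the disk by the Poisson formula, so $\|\tilde\Theta^{-1}\|\le2$ there.

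Put $\tilde{\mathcal D}=S_0^{-1/2}\mathcal DS_0^{1/2}$. By the maximum principle, $\|\tilde\Theta^{-1}\tilde{\mathcal D}\|\le2\varepsilon<1$ on the closed disk. So $Y-TU=\Theta+\mathcal D$ is invertible there. A closed-loop mode with eigenvalue $1/z$, $|z|\le1$, would satisfy $x=z(I-zA)^{-1}BU(z)\nu$ and $(Y-TU)(z)\nu=0$. This forces $\nu=0$ and $x=0$, so the loop is stable.

In steady state, $(\Theta+\mathcal D)\nu=y^0$, where $y^0$ is the output under zero input. Its spectrum is $\Phi_y-TT^*\preceq\Phi_y$. By (18), the spectrum of $\tilde\Theta^{-1}S_0^{-1/2}y^0$ is at most
$$\tilde\Theta^{-1}(\tilde\Theta+\tilde\Theta^*-I)\tilde\Theta^{-*}=I-(I-\tilde\Theta^{-1})(I-\tilde\Theta^{-1})^*\preceq I.$$
Applying $(I+\tilde\Theta^{-1}\tilde{\mathcal D})^{-1}$ shows that $\nu$ has spectrum at most $S_0/(1-2\varepsilon)^2$. Since $y=Y\nu$ and $u=U\nu$, the cost bound follows from (13).

For either plan computed from (7), define $X_h$ as in Lemma 1. Then
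$$\mathcal D=-\sum_{h>H}CA^{h-H}X_Hz^h.$$
The terminal plan has $X_H=0$, which proves part 1.

For part 2, fix $\nu$. The optimal horizon-$H$ values $V_H$ increase to the LQR value $V_\infty$, by convergence of Riccati value iteration. The first $H$ LQR inputs have horizon-$H$ cost at most $V_\infty$. By strong convexity, their squared $\ell^2$ distance from the planned inputs is at most $V_\infty-V_H$. Since $A$ is stable, the two states at time $H$ differ by $o(1)$. The LQR state tends to zero, so $X_H\to0$ and $\varepsilon\to0$. ∎

### B. Proofs of Propositions 1 and 2

*Proposition 1.* Let $A$ be the $3\times3$ upper shift, and take
$$C=[1\ \ 0\ \ 0],\qquad B=b\,[1\ \ {-1}\ \ \tfrac12]^\top,\qquad B_w=b^2[1\ \ 1\ \ 1]^\top,\qquad D_v=1.$$
This system is controllable and observable, and $T(z)=bz(1-z+z^2/2)$. The training outputs have autocorrelations $\rho_1,\rho_2,0,\dots$, where
$$\rho_1=\frac{2b^4-3b^2/2}{3b^4+9b^2/4+1}\longrightarrow\frac23\qquad(b\to\infty).$$
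For $\nu=1$, both predictors give $\hat y_1=\rho_1+bu_0$.

The single-step model can zero all predicted outputs at cost at most $b^{-2}$. The direct model can do so over an infinite horizon with the input
$$u(z)=-\frac{\rho_1+\rho_2z}{b(1-z+z^2/2)}.$$
This has cost $O(b^{-2})$, because the denominator vanishes only at $1\pm i$. Its state decays exponentially, so by controllability constraint (3) can be met at vanishing extra cost as $H\to\infty$. The other two planning problems are relaxations of this one.

In all cases, therefore, $|\rho_1+bU_0|=O(1/b)$ once $H$ is large. Hence $1-U_0T(-1)=1+\tfrac52bU_0$ is close to $-2/3$ for large $b$. Since $1-U_0T(0)=1$, the closed loop has a real pole outside the unit disk. ∎

*Proposition 2.* Since $X_m=0$, the state at planning times has transition matrix $P=A^m(I-L_1C)$. We have $(I-L_1C)\Sigma_0(I-L_1C)^\top\preceq\Sigma_0$, so
$$P\Sigma_0P^\top\preceq A^m\Sigma_0(A^m)^\top\preceq\Sigma_0-\sum_{j<m}A^jBB^\top(A^j)^\top\prec\Sigma_0.$$
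Thus $P$ is stable. ∎

### C. Proof of Theorem 2

*Part 1.* Under initialization (a), $\Sigma_0=\mathcal R_0(\Sigma_0)+BB^\top$. Under (b), $\Sigma_0=\mathcal R_{L_0}(\Sigma_0)$. In every later round, $\Sigma_k=\mathcal R_{L_k}(\Sigma_k)$. Lemmas 1 and 2 therefore apply inductively. They show that every controller is stabilizing, and that
$$\Sigma_{k+1}\preceq\Sigma_k,\qquad\Phi_{k+1}\preceq S_k,\qquad L_{k+1}S_kL_{k+1}^\top\preceq\Sigma_k\preceq\Sigma_0,\tag{19}$$
where $\Phi_k$ is the spectrum of the surprises under gain $L_k$. The cost bound follows from (13).

*Part 2.* Nonnegativity follows from (16). Put $f=S_k^{-1/2}\Phi_{k+1}S_k^{-1/2}$, so that $0\prec f\preceq I$ and $\int f=S_k^{-1/2}S_{k+1}S_k^{-1/2}$. Using $-\log s\ge1-s$, we get
$$\mathcal E_k-\mathcal E_{k+1}=-\log\det\int f\ \ge\ g:=\int\operatorname{tr}(I-f).\tag{20}$$
By (17), $\det f=|r_k|^2$ on the circle, where
$$r_k(z)=e^{-\mathcal E_k/2}\,\frac{\psi_\star(z)}{\psi_{L_{k+1}}(z)}.\tag{21}$$
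This function has no zeros or poles in the closed disk, and $|r_k|\le1$ there. Let $\zeta=-\log r_k$, with $\zeta(0)=\mathcal E_k/2$, and let $\ell=-\log\det f=2\operatorname{Re}\zeta$ on the circle. The mean value property gives $\int\ell=\mathcal E_k$. We bound $g$ from below in two ways.

First, the numerator and denominator of (21) each have $n$ factors $1-\lambda z$ with $|\lambda|<1$. Each factor has argument in $(-\pi/2,\pi/2)$, so $|\operatorname{Im}\zeta|<n\pi$. Hence $\tanh(\zeta/4n)$ is analytic on the closed disk. For $s\ge0$ and $|\theta|\le\pi/4$,
$$\operatorname{Re}\tanh(s+i\theta)=\frac{\sinh2s}{\cosh2s+\cos2\theta}\le\tanh2s.$$
The mean value property now gives
$$\tanh\frac{\mathcal E_k}{8n}=\int\operatorname{Re}\tanh\frac{\zeta}{4n}\le\int\tanh\frac{\ell}{4n}\le\int(1-e^{-\ell})=\int(1-\det f)\le g.$$
The second inequality uses $\tanh(\ell/2)\le1-e^{-\ell}$. The last uses $1-\prod_is_i\le\sum_i(1-s_i)$ for $s_i\in[0,1]$.

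Second, (17) and (19) give $\|S_\star^{-1/2}\Omega^{-1}S_k^{1/2}\|_\infty\le\kappa$ for the gain $L_{k+1}$. Thus $f\succeq\kappa^{-2}I$. For $\kappa^{-2}\le s\le1$,
$$-\log s=-s\log s-(1-s)\log s\le(1-s)(1+2\log\kappa).$$
Applying this to the eigenvalues of $f$ gives $\mathcal E_k\le(1+2\log\kappa)g$. Together with (20), the two bounds prove (10).

While $\mathcal E_k>8n$, each round lowers it by more than $\tanh1>1/2$. Once $\mathcal E_k\le8n$, concavity of $\tanh$ gives $\mathcal E_{k+1}\le(1-1/(11n))\mathcal E_k$. This proves the bound on the number of rounds.

*Part 3.* Let $L=L_k$, and use the notation of Lemmas 1 and 3. The Kalman estimate is $\hat x_t=x_t-\xi_t^\star+L_\star e_t$. Therefore
$$\hat x_t=\sum_{h\ge0}X_h\nu_{t-h}+\chi_t^+,\qquad\chi_t^+=\chi_t-L\nu_t+L_\star e_t,\qquad A\chi_t^+=\chi_{t+1}.$$
It follows that
$$u_t+K\hat x_t=\Psi^{-1}B^\top\Pi\chi_{t+1}+\sum_{h\ge0}(U_h+KX_h)\nu_{t-h}.\tag{22}$$

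For the first term, substitute $A=A_L+ALC$ in $\Pi=C^\top C+A_c^\top\Pi A$ and iterate:
$$\Pi=\sum_{j\ge0}(A_c^\top)^j(C^\top+A_c^\top\Pi AL)\,CA_L^j.$$
By (16), $\|CA_L^j\Delta^{1/2}\|_F^2\le\operatorname{tr}(S_k-S_\star)$. By (19), $\|L\|^2\le\|\Sigma_0\|\|R^{-1}\|$. Since $\Psi\succeq I$, the first term of (22) has mean square $\Psi$-norm at most
$$\Gamma^2\operatorname{tr}(S_k-S_\star)\le\Gamma^2\|S_\star\|(e^{\mathcal E_k}-1).$$
Here we used $\sum_i(s_i-1)\le\prod_is_i-1$ for the eigenvalues $s_i\ge1$ of $S_\star^{-1}S_k$.

For the second term, completing squares along the terminal plan gives
$$\sum_h(U_h+KX_h)^\top\Psi(U_h+KX_h)=L^\top(\Pi_M-\Pi)L.$$
By (13) and (19), its mean square $\Psi$-norm is at most $\operatorname{tr}((\Pi_M-\Pi)\Sigma_0)$. Applying LQR feedback for $M-n$ steps and then steering to zero shows that
$$\Pi_M-\Pi\preceq(A_c^{M-n})^\top\Pi_nA_c^{M-n}.$$
Combining the two terms in (12) proves (11). ∎

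### D. Proof of Theorem 3

Let $A$ be the $n\times n$ upper shift. Let $C$ select the first coordinate, and let $B$ be the last basis vector. Let the entries of the column $B_w$ be the coefficients of $(1-z)^{n-1}$. The scalar $R\in(0,1]$ is chosen below. Write $\psi_k=\psi_{L_k}$, so that $\psi_0=1$.

Lemma 3 with $L=0$ gives $S_\star|\psi_\star|^2=|1-z|^{2(n-1)}+R$ on the circle. Averaging logarithms shows that $S_\star\ge1$. Since $S_0\le4^{n-1}+2$, we have $\mathcal E_0\le2n$.

Put $s=1-\delta$. By the Poisson formula and monotone convergence, $S_\star\psi_\star(s)^2\to\delta^{2(n-1)}$ as $R\downarrow0$. Fix $R$ so that $|\psi_\star(s)|\le2\delta^{n-1}$.

In the round from $L_k$ to $L_{k+1}$, (14) gives $|\varphi|\le1$ on the circle. The determinant identity gives $1-\varphi=\psi_k/\psi_{k+1}$. Hence $|\psi_k(1)|\le2|\psi_{k+1}(1)|$, and
$$|\psi_{k+1}(1)|\ge2^{-(k+1)}.\tag{23}$$

Suppose that $\mathcal E_k\le\delta$. The function $-\log|r_k|$ from (21) is nonnegative and harmonic, and equals $\mathcal E_k/2$ at zero. By Harnack's inequality, its value at $s$ is at most $\mathcal E_k/\delta\le1$. Therefore $|\psi_{k+1}(s)|\le2e\,\delta^{n-1}$.

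For $|\lambda|<1$ we have $|1-\lambda|\le|1-\lambda s|+(1-s)\le2|1-\lambda s|$. Applying this to the $n$ factors of $\psi_{k+1}$ gives
$$|\psi_{k+1}(1)|\le4e\,(2\delta)^{n-1}.$$
Comparing with (23) and using $1+\log_2(4e)<5$ proves the theorem. ∎

### E. Proof of Proposition 3

Take $s_{t+1}=as_{t-1}+u_t+w_t$ and $y_t=s_t+v_t$, with state $(s_t,s_{t-1})$. This system is stable, controllable and observable.

Under $u_t=\beta y_t$, the process $s$ is an autoregression of order two with second coefficient $a$ and noise variance $1+\beta^2$. If it is stable, with lag-one autocorrelation $\rho_1$, the Yule–Walker equations give
$$\operatorname{Var}(s_t)=\frac{1+\beta^2}{(1-\rho_1^2)(1-a^2)}\ge\frac1{1-a^2}.$$
On the other hand, $u_t=-ay_{t-1}$ gives $s_{t+1}=w_t-av_{t-1}$. Its cost is $(2+a^2)(1+a^2)\le6$. ∎

### F. Proof of Proposition 4

Let $\theta$ collect the coefficients of a plan. The stabilizing values of $\theta$ form an open set. On this set, the stationary covariance of the closed loop solves a Lyapunov equation and is smooth in $\theta$. The regressor covariance is at least $\operatorname{diag}(R,I)$. So the population regression matrix is smooth in $\theta$, and its estimate from $N$ independent Gaussian samples has error $O_p(N^{-1/2})$, uniformly on compact sets.

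For every stabilizing $\theta$, the input block of the population regression consists of the true Markov parameters. Its terminal block is the product of an observability matrix and a controllability matrix, and so has rank $n$. With probability tending to one, the threshold retains exactly $n$ singular directions.

The retained subspace is smooth in $\hat G$ near the population value, and the projected constraint has full row rank. The planner's solution is therefore smooth in $\hat G$. At the population predictor it is the terminal plan.

Induction over the $k$ rounds gives $\hat\theta_j-\theta_j=O_p(N^{-1/2})$ for $j\le k$, which proves stability with probability tending to one. Finally, by (12), $\sqrt{J-J^\star}$ is the $H_2$ norm of a closed-loop transfer function that depends smoothly on $\theta$. It is therefore locally Lipschitz, and the claimed bound follows. ∎
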